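# DESIGN-ADAPTIVE POINTWISE ESTIMATION FOR MARKOV TIME SERIES BEYOND LIPSCHITZ SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional mean of a Hilbert-valued Markov time series is estimated at a point. The benchmark is the random rate that would be minimax if the visited states were a fixed design. Guerre (2004) attained this rate for Lipschitz means. A recursive linear estimator is shown here to attain it, at every sample size and with no logarithmic loss, for smoothness of any order at the point and for every bounded closed convex symmetric subset of a reproducing kernel Hilbert space with bounded kernel. Only bounded conditional variances and a local overlap of the transition probabilities are required. The series may be positive recurrent, null recurrent or transient, with an arbitrarily degenerate occupation measure. For a Hölder ball of order $s$ in dimension $d$, the rate is attained if $s\le1$ or $s>(d-1)/2$. If $1<s<(d-1)/2$, every estimator misses it by a power of the sample size. A local minimax bound shows that the attained rates are optimal.

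**Résumé :** On estime en un point la moyenne conditionnelle d'une chaîne de Markov hilbertienne. Un estimateur linéaire récursif atteint, sans perte logarithmique, la vitesse minimax aléatoire associée aux états visités, sur une vaste famille de classes convexes. Pour une boule de Hölder d'ordre $s$ en dimension $d$, cette vitesse est accessible si $s\le1$ ou $s>(d-1)/2$, et ne l'est pas si $1<s<(d-1)/2$.

*AMS subject classifications.* Primary 62M10; Secondary 62G08.

*Key words and phrases.* Nonparametric autoregression, null recurrence, design-adaptation, modulus of continuity, predictable weights.

## 1. Introduction

The accuracy with which an autoregression function can be estimated at a point depends on how the series visits the surrounding states. Without stationarity, little is known about this in advance. Karlsen and Tjøstheim (2001) developed limit theory for kernel smoothers of null recurrent chains, and Li and Li (2016) studied local polynomial methods under Harris recurrence. Guerre (2004) let the observed path determine the rate. For Lipschitz means he obtained a random rate which is attained uniformly over a class of recurrent chains and is minimax over that class.

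Later work has relaxed either the dynamics or the Lipschitz condition. Delattre and Gaïffas (2011) allow arbitrary adapted covariates and adapt to unknown smoothness. They need sub-Gaussian errors, their random rate carries a logarithm, and their estimator does not exploit smoothness above one. Gaïffas (2005) treats higher smoothness for independent real covariates with a regularly varying density. For fixed designs, Donoho (1994) shows that a modulus of continuity gives the minimax error over any convex class. Mou, Ding, Wainwright and Bartlett (2023) attain a population version of this modulus on balls of reproducing kernel Hilbert spaces, for independent data and under regularity conditions.

The fixed-design theory does not transfer to autoregressions by conditioning, because each innovation is part of the next design point. Such feedback can bias procedures with many parameters, see Nickell (1981) and Mikusheva and Sølvsten (2023). This paper asks when the modulus of the observed design can be attained nonetheless.

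There are three contributions. First, Guerre's rate theorem is extended from the Lipschitz class to a large family of convex classes, with no logarithmic loss and no condition on the design. Second, the probabilistic assumptions are weakened, even in the Lipschitz case. Two moments replace eight, the conditions on recurrence, small balls and continuity of the distribution disappear, and the bound holds in mean for every sample size. Third, for Hölder balls the question is settled at every smoothness except $s=(d-1)/2$ with $d\ge4$, which remains open here. The class is assumed known throughout, and constants are not optimized.

Section 2 describes the rate and the estimator. Section 3 states the assumptions and theorems, and Section 4 computes deterministic rates. The theorems are proved in Appendix A and the propositions in Appendix B.

## 2. Design-adaptation over convex classes: an overview

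Let $\mathcal X$ be a separable real Hilbert space, $\mathcal D$ a Borel subset and $x\in\mathcal D$. We observe $X_0,\dots,X_T$ from a Markov chain with conditional mean $m(z)=\mathbb E[X_{t+1}\mid X_t=z]$ and conditional variance at most $\sigma^2$ on $\mathcal D$. The coordinates of $m$ on $\mathcal D$ belong to a convex symmetric class $\mathcal F$ of real functions. For a finite measure $\mu$ on $\mathcal D$, write $\mu(g)=\int g\,d\mu$ and

$$\omega(\mu)=\omega(\mu;\mathcal F)=\sup\{f(x):\ f\in\mathcal F,\ \mu(f^2)\le\sigma^2\}.$$

The occupation measure, the number of visits and the random rate are

$$\mu_T=\sum_{t=0}^{T-1}\mathbb I(X_t\in\mathcal D)\,\delta_{X_t},\qquad N=\mu_T(\mathcal D),\qquad R_T=\frac1{\omega(\mu_T)}. \tag{2.1}$$

In Gaussian regression with fixed design $\mu$, the minimax error at $x$ is $\omega(\mu)$ up to universal constants (Donoho, 1994). We first consider classes of the form

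$$\mathcal F=\{c+\langle\theta,\varphi(\cdot)\rangle+r(\cdot):\ c\in\mathbb R,\ \theta\in\Theta,\ r\text{ Borel},\ |r|\le\beta\}, \tag{2.2}$$

where $\varphi$ maps $\mathcal D$ to a Hilbert space $\mathcal H$, and the set $\Theta\subset\mathcal H$ and the function $\beta$ are bounded by some $B>0$. This is an infinite-dimensional form of the approximately linear model of Sacks and Ylvisaker (1978).

EXAMPLE 1: LIPSCHITZ MEANS. Take $\mathcal D$ bounded, $\Theta=\{0\}$ and $\beta(z)=L\|z-x\|$. Then $\omega(\mu_T)$ is the largest $a$ with $\int(a-\beta)_+^2\,d\mu_T\le\sigma^2$. For $N\ge1$, let $\hat b_T$ be the smallest $b$ such that $L^2b^2\mu_T(\|z-x\|\le b)\ge\sigma^2$. The value $a=L\hat b_T$ is feasible and no $a>2L\hat b_T$ is, so

$$L\hat b_T\le\omega(\mu_T)\le2L\hat b_T .$$

Thus (2.1) is Guerre's rate, up to a factor two, whenever his smoothing window lies in $\mathcal D$.

EXAMPLE 2: HIGHER SMOOTHNESS AT $x$. Let $\mathcal D$ be bounded, $s>0$, and let $p$ be the largest integer smaller than $s$. Consider the functions with

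$$\Big|f(z)-f(x)-\sum_{k=1}^p\langle\theta_k,(z-x)^{\otimes k}\rangle\Big|\le L\|z-x\|^s$$

for some tensors $\theta_k$ of Hilbert–Schmidt norm at most $L$. They form a class (2.2), whether the dimension of $\mathcal X$ is finite or not.

EXAMPLE 3: GLOBAL RESTRICTIONS. Taking $\beta=0$ gives, up to free additive constants, any bounded closed convex symmetric subset of a separable reproducing kernel Hilbert space with bounded measurable kernel. This covers Sobolev balls of order above $d/2$, smooth additive models and Gaussian kernel classes. No eigenvalue condition is imposed, and the chain need not come close to $x$.

Our estimator is a weighted average in which no weight depends on later states. Consider the closed convex cone

$$\mathcal K=\{(\lambda\theta/B,\lambda):\ \lambda\ge0,\ \theta\in\Theta\}\subset\mathcal H\times\mathbb R,$$

and let $\Pi$ be the projection on $\mathcal K$. For $\xi=(\vartheta,\lambda)\in\mathcal K$, put

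$$\psi_\xi(z)=\operatorname{sgn}\big(\langle\vartheta,\varphi(z)\rangle\big)\big(|\langle\vartheta,\varphi(z)\rangle|-\lambda\beta(z)/B\big)_+ .$$

Given points $z_1,\dots,z_n$ of $\mathcal D$, start from $\xi_1=0$ and compute

$$w_i=\psi_{\xi_i}(z_i),\qquad u_i=\big(\varphi(x)-w_i\varphi(z_i),\ |w_i|\beta(z_i)/B\big),\qquad \xi_{i+1}=\Pi(\xi_i+u_i/3). \tag{2.3}$$

Set $W_i=w_i/n$ for $i<n$ and $W_n=1-\sum_{i<n}W_i$.

Let $Z_i$ be the state at the $i$th visit to $\mathcal D$, and $Y_i$ the state one time step later. Apply (2.3) to $z_i=Z_{2n+i}$ and define

$$\tilde m_n=\sum_{i=1}^nW_iY_{2n+i}. \tag{2.4}$$

The estimator is $\hat m_T=\tilde m_n$, where $n\in\{1,2,4,\dots\}$ satisfies $3n\le N<6n$. We set $\hat m_T=Y_1$ if $N\in\{1,2\}$. If $N=0$, then $R_T=0$ and we set $\hat m_T=0$.

Several ingredients of this construction are known. Deshpande, Mackey, Syrgkanis and Taddy (2018) use recursive predictable weights in adaptive linear models. Recursion (2.3) is a constant-step gradient method for the loss $\psi_\xi^2(z)/2-\psi_\xi(x)$, akin to the one of Bach and Moulines (2013) for least squares. Projection on a lifted cone comes from Blackwell approachability, see Grand-Clément and Kroer (2021). What has to be proved is that these weights are as good as the best weights chosen with knowledge of the whole design.

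## 3. Assumptions and main results

### 3.1. Assumptions

ASSUMPTION F. *The class $\mathcal F$ is given by (2.2). The space $\mathcal H$ is separable and $\varphi$ is Borel with $\|\varphi\|\le1$. The set $\Theta$ is nonempty, closed, convex, symmetric and contained in the ball of radius $B$. The function $\beta:\mathcal D\to[0,B]$ is Borel with $\beta(x)=0$.*

Replacing $(\varphi,\Theta,B)$ by $\big((\varphi,1)/\sqrt2,\ \sqrt2(\Theta\times[-B,B]),\ 2B\big)$ does not change $\mathcal F$. We make this replacement before running (2.3). The constant $B/2$ is then one of the functions $\langle\theta,\varphi\rangle$, $\theta\in\Theta$.

We also consider Hölder balls. In that case $\mathcal X=\mathbb R^d$ and $\mathcal D$ is an open subset of a fixed closed cube. With $p$ as in Example 2, $\Sigma(s,L)$ consists of the restrictions to $\mathcal D$ of the $C^p$ functions $f$ on the cube such that

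$$|\partial^\alpha f|\le L\quad(1\le|\alpha|\le p),\qquad|\partial^\alpha f(z)-\partial^\alpha f(z')|\le L\|z-z'\|^{s-p}\quad(|\alpha|=p).$$

DEFINITION 1. *Let $\sigma>0$, $\rho\in(0,1]$ and let $k_0\ge1$ be an integer. The class $\mathcal P=\mathcal P(\mathcal F,\sigma,k_0,\rho)$ consists of the laws of time-homogeneous Markov chains, with any initial distribution, whose kernel $P$ satisfies the following conditions.*

*i. For $z\in\mathcal D$, $P(z,\cdot)$ has a mean $m(z)$ and $\int\|y-m(z)\|^2P(z,dy)\le\sigma^2$.*

*ii. $\langle a,m(\cdot)\rangle\in\mathcal F$ whenever $\|a\|\le1$.*

*iii. With $\bar P=k_0^{-1}\sum_{k=1}^{k_0}P^k$, we have $\big(\bar P(z,\cdot)\wedge\bar P(z',\cdot)\big)(\mathcal D)\ge\rho$ for all $z,z'\in\mathcal D$.*

Here $\wedge$ denotes the minimum of two measures. Guerre's minorization condition implies (iii), so his class is contained in a class $\mathcal P$ with $\mathcal F$ as in Example 1. His small-ball condition (3.1) forces the open set $\mathcal D$ to be totally bounded, and hence $\mathcal X$ to be finite-dimensional. Condition (iii) has no such effect.

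PROPOSITION 1. *Let $X_t=m(X_{t-1})+e_t$, where the $e_t$ are i.i.d. centered Gaussian with injective covariance operator $\Lambda$. Assume that $\mathcal D$ is open and that $m(z)-m(x)=\Lambda^{1/2}a(z)$ on $\mathcal D$, with $\sup_{\mathcal D}\|a\|<\infty$. Then (iii) holds with $k_0=1$ and some $\rho>0$.*

In finite dimension this only requires $m$ to be bounded on $\mathcal D$.

### 3.2. Main results

THEOREM 1. *Under Assumption F, for every $0<q<2$,*

$$\sup_{T\ge1}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\big[\big(R_T\|\hat m_T-m(x)\|\big)^q\big]\le C, \tag{3.1}$$

*where $C$ depends only on $B,\sigma,k_0,\rho$ and $q$.*

The main probabilistic step is Lemma A.2. It shows that an adapted function which changes slowly cannot be small along the path unless it is also small under the equilibrium law of the visits. This avoids thinning the sample into nearly independent points, which would cost a logarithm.

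A Hölder ball is contained in a class of Example 2. For $s>1$, however, its modulus can be much smaller on an irregular design, so attaining it is a stronger requirement.

THEOREM 2. *Let $\mathcal F=\Sigma(s,L)$, with $s\le1$ or $s>(d-1)/2$. There is an estimator satisfying (3.1) for every $0<q<2$, where $C$ depends only on $s,d,L$, the cube, $\sigma,k_0,\rho$ and $q$.*

The estimator is again (2.4). It is run on a class (2.2) built from the visits $n+1,\dots,2n$. When $d\le3$, all smoothness orders are covered. In higher dimension some restriction is unavoidable.

THEOREM 3. *Let $\mathcal F=\Sigma(s,L)$ with $1<s<(d-1)/2$, and let $\rho<1$. There is a $\gamma>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\hat m}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(R_T\|\hat m-m(x)\|\ge T^\gamma\big)\ge\frac12,$$

*where the infimum is over all estimators based on $X_0,\dots,X_T$.*

With an exogenous design, $R_T$ is attained for all $s$ and $d$ by conditioning. The failure in Theorem 3 is therefore caused by feedback. It does not require slow mixing: the chains in the proof jump to a fixed state with probability at least $\rho$ at every step.

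The last theorem shows that $R_T$ cannot be improved near a given chain.

THEOREM 4. *Let $\mathcal F$ be as in Theorem 1 or 2. Let $\mathbb P_0\in\mathcal P(\mathcal F/2,\sigma/2,k_0,\rho')$ for some $\rho'>\rho$, with kernel $P_0$ and $X_0\in\mathcal D$. Assume that there are a vector $a_0\ne0$ and a Borel function $\eta$ with $|\eta|\le1$ such that*

$$\int\eta(z,y)P_0(z,dy)=0,\qquad\int y\,\eta(z,y)P_0(z,dy)=a_0\qquad(z\in\mathcal D). \tag{3.2}$$

*Then there is a $c>0$ such that, for every $T\ge1$, some $\mathbb P_1\in\mathcal P$ satisfies*

$$\inf_{\hat m}\ \max_{j=0,1}\ \mathbb P_j\big(R_T\|\hat m-m_j(x)\|\ge c\big)\ge c,$$

*where $m_j$ is the conditional mean under $\mathbb P_j$.*

Condition (3.2) excludes vanishing noise. It holds if the innovation has a fixed nondegenerate law on $\mathcal D$. It also holds if $\mathcal X=\mathbb R$ and the conditional mean absolute deviation is bounded away from zero on $\mathcal D$. In both cases one takes for $\eta(z,\cdot)$ a multiple of the centered sign of a coordinate of $y-m_0(z)$.

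## 4. Examples of deterministic rates

Condition (iii) determines a probability $\pi$ on $\mathcal D$, defined in Section A.1. When the chain always returns to $\mathcal D$, it is the invariant law of the successive visits. The order of $R_T$ depends on the dynamics only through $\pi$ and $N$.

PROPOSITION 2. *(i) In the setting of Theorem 1 or 2, uniformly in $T$ and $\mathbb P\in\mathcal P$,*

$$\mathbb E\Big[\Big(R_T\,\omega(N\pi)+\frac1{R_T\,\omega(N\pi)}\Big)\mathbb I(N\ge3)\Big]\le C.$$

*(ii) Let $V_t=g_0+\dots+g_t$ with i.i.d. standard normal $g_i$, and let $X_t=\operatorname{sgn}(V_t)|V_t|^\alpha$ with $0<\alpha\le1$. Take $\mathcal D=(-1,1)$, $x=0$ and $0<s\le1/\alpha$. The chain belongs to $\mathcal P(\Sigma(s,L),\sigma,1,\rho)$ for some $L,\sigma,\rho$, and $R_T$ has exact order $T^{\alpha s/(4\alpha s+2)}$ in probability.*

Part (ii) is Guerre's Box–Cox example. The choice $s=1$ gives his rate $T^{\alpha/(4\alpha+2)}$, whose exponent tends to zero with $\alpha$. The transformation which makes visits near zero scarce also makes $m$ smoother. With $s=1/\alpha$ the two effects cancel, and Theorem 2 gives the rate $T^{1/6}$ for every $\alpha\le1$.

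## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Notation and conventions

Positive constants $c,C$ may change between occurrences. They never depend on $T$, $n$ or $\mathbb P\in\mathcal P$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to one on the ball of radius $1/4$ and vanishing outside the ball of radius $1/2$. The random suprema over $\mathcal F$ below are measurable, since they reduce to countable suprema once $r$ in (2.2) is optimized pointwise.

All our classes are convex, symmetric, stable under addition of constants and of uniformly bounded oscillation. Rescaling $f$ gives

$$|f(x)|\le\omega(\mu)\max\big(\lambda,\ \mu(f^2)^{1/2}/\sigma\big)\qquad(f\in\lambda\mathcal F,\ \mu\ne0). \tag{A.1}$$

Constant functions give $\omega(\mu)\ge\sigma\mu(\mathcal D)^{-1/2}$. If $\mu(\mathcal D)\ge1$, every $f\in\mathcal F$ with $\mu(f^2)\le\sigma^2$ has $\|f\|_\infty\le C$.

Let $0\le\tau_1<\tau_2<\cdots$ be the times of the visits to $\mathcal D$, so that $Z_i=X_{\tau_i}$ and $Y_i=X_{\tau_i+1}$. If there are only finitely many visits, we continue the sequence $(Z_i,Y_i)$ with an independent copy of the chain started at $x$, and repeat this as needed. Added visits have $\tau_i=\infty$ and are never used by $\hat m_T$.

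Let $\mathcal G_i$ be generated by $(\tau_j,Z_j)_{j\le i}$ and $(Y_j)_{j<i}$. By the strong Markov property, $Y_i$ has law $P(Z_i,\cdot)$ given $\mathcal G_i$, and $(Z_i)$ is a $(\mathcal G_i)$-Markov chain on $\mathcal D$. Call its kernel $P_{\mathcal D}$ and put

$$K=k_0^{-1}\sum_{k=1}^{k_0}P_{\mathcal D}^k .$$

Visits during the next $k_0$ time steps are among the next $k_0$ visits. Hence $K(z,A)\ge\bar P(z,A)$ for $A\subset\mathcal D$. By (iii), $K$ contracts total variation by the factor $1-\rho$. It therefore has a unique invariant probability $\pi$, and

$$\sup_{z,A}|K^j(z,A)-\pi(A)|\le(1-\rho)^j. \tag{A.2}$$

For $n\in\{1,2,4,\dots\}$, write $\Omega_n=\{3n\le N<6n\}$ and $\omega_n=\omega(n\pi)$. Choose $f_n\in\mathcal F$ with

$$n\pi(f_n^2)\le\sigma^2,\qquad f_n(x)\ge\omega_n/2,\qquad\|f_n\|_\infty\le C. \tag{A.3}$$

### A.2. Intermediate results

The first lemma rests on the moment argument of Khas'minskii (1959).

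LEMMA A.1. *Let $g:\mathcal D\to[0,1]$ be Borel, let $l$ be a finite $(\mathcal G_i)$-stopping time, and set $\nu_n=\sum_{i=1}^ng(Z_{l+i})$ and $\kappa=2k_0/\rho$. Conditionally on $\mathcal G_l$:*

*i. $\mathbb E\nu_n^k\le k!\,(n\pi(g)+\kappa+1)^k$ for every integer $k\ge1$.*

*ii. For $v\ge0$, with probability at least $1-2e^{-v}$, both $\nu_n\le C(n\pi(g)+1+v)$ and $n\pi(g)\le C(\nu_n+1+v)$.*

*Proof.* By (A.2), the function $\bar g=\sum_{j\ge0}(K^jg-\pi(g))$ is bounded by $1/\rho$, and $g-\pi(g)=\bar g-K\bar g$. Applying $\sum_{i=1}^nP_{\mathcal D}^i$ and telescoping gives $|\mathbb E\nu_n-n\pi(g)|\le\kappa$ from every starting state. Now

$$\nu_n^k\le k!\sum_{i_1\le\dots\le i_k}g(Z_{l+i_1})\cdots g(Z_{l+i_k}),$$

and successive conditioning proves (i).

If $\pi(g)=0$, then (i) bounds an exponential moment of $\nu_n$, which gives (ii). Otherwise put $n_0=\lceil2\kappa/\pi(g)\rceil$, $a=3\kappa+2$ and $t=\kappa/(2a^2)$. From every starting state, $\mathbb E\nu_{n_0}\ge\kappa$ and $\mathbb E\nu_{n_0}^k\le k!\,a^k$. Hence

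$$\mathbb Ee^{t\nu_{n_0}}\le2,\qquad\mathbb Ee^{-t\nu_{n_0}}\le1-t\kappa+t^2a^2\le e^{-t\kappa/2}.$$

Conditioning over blocks of length $n_0$ yields $\mathbb Ee^{t\nu_n}\le2^{n/n_0+1}$ and $\mathbb Ee^{-t\nu_n}\le e^{-t\kappa(n/n_0-1)/2}$. Since $2\kappa\le n_0\pi(g)\le3\kappa$, Markov's inequality gives (ii). □

The next lemma is related to the Poisson equation method of stochastic approximation (Benveniste, Métivier and Priouret, 1990). Its error term involves only squared increments, which is essential here.

LEMMA A.2. *Fix $l\geq1$. Let $\psi_1,\dots,\psi_n$ be uniformly bounded, jointly measurable random functions on $\mathcal D$, with $\psi_i$ determined by $\mathcal G_{l+i}$. Set $\psi_i=0$ for all other integers $i$. With expectations conditional on $\mathcal G_l$ and $V=\mathbb E\sum_{i\in\mathbb Z}\|\psi_{i+1}-\psi_i\|_\infty^2$,*

$$\Big(\mathbb E\sum_{i=1}^n\pi(\psi_i^2)\Big)^{1/2}\le\Big(\mathbb E\sum_{i=1}^n\psi_i^2(Z_{l+i})\Big)^{1/2}+\frac{8k_0}\rho V^{1/2}.$$

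*Proof.* Put $a_j=\mathbb E\sum_{i\ge1}(K^j\psi_i^2)(Z_{l+i})$ and $a=\sup_{j\ge0}a_j<\infty$. By (A.2), $a_j$ tends to $a_\infty=\mathbb E\sum_i\pi(\psi_i^2)$, so $a_\infty\le a$. The Markov property and a shift of index give

$$a_{j+1}=\frac1{k_0}\sum_{k=1}^{k_0}\mathbb E\sum_{i\ge1}(K^j\psi_{i-k}^2)(Z_{l+i}).$$

Let $D_{ij}=K^j(Z_{l+i},\cdot)-\pi$. Since $\sum_{i\ge1}\pi(\psi_{i-k}^2-\psi_i^2)=0$,

$$a_{j+1}-a_j=\frac1{k_0}\sum_{k=1}^{k_0}\mathbb E\sum_{i\ge1}\int(\psi_{i-k}-\psi_i)(\psi_{i-k}+\psi_i)\,dD_{ij}.$$

The measure $|D_{ij}|$ has mass at most $2(1-\rho)^j$, and it is dominated by $K^j(Z_{l+i},\cdot)+\pi$. Apply the Cauchy–Schwarz inequality, using the first fact for the difference and the second for the sum:

$$|a_{j+1}-a_j|\le\big(2(1-\rho)^jk_0^2V\big)^{1/2}\big(2(a_{j+1}+a_j+2a_\infty)\big)^{1/2}\le4k_0(1-\rho)^{j/2}\sqrt{Va}.$$

Summing over $j$ gives $a\le a_0+8k_0\rho^{-1}\sqrt{Va}$. As $a_0\le\sqrt{a_0a}$, the claim follows. □

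The quality of the weights in (2.4) is measured by

$$\Gamma_n=\sup_{f\in\mathcal F}\Big|f(x)-\sum_{i=1}^nW_if(Z_{2n+i})\Big|+\sigma\Big(\sum_{i=1}^nW_i^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality shows that

$$\omega(\mu_T)\le\Gamma_n\quad\text{on }\{N\ge3n\}. \tag{A.4}$$

LEMMA A.3. *Under Assumption F, $\mathbb E[\Gamma_n^2\mid\mathcal G_{2n}]\le C\omega_n^2$, where $C$ depends only on $B,\sigma,k_0,\rho$.*

*Proof.* Dividing $\mathcal F$ and $\sigma$ by $B$ leaves the weights unchanged, so assume $B=1$. Expectations are conditional on $\mathcal G_{2n}$. Write $\psi_i=\psi_{\xi_i}$ for $1\le i\le n$, and

$$\mathcal E=n+\max_{i\le n+1}\|\xi_i\|^2+\sum_{i=1}^nw_i^2 .$$

Since $|w_i|\le\|\xi_i\|$, the variable $\mathcal E$ is bounded for each fixed $n$.

*Step 1. The bias.* Projection on a closed convex cone satisfies $\langle y,\zeta\rangle\le\langle\Pi y,\zeta\rangle$ for $\zeta\in\mathcal K$. Hence $\sum_i\langle u_i,\zeta\rangle\le3\langle\xi_{n+1},\zeta\rangle$. Take $\zeta=(\pm\theta,1)$ with $\theta\in\Theta$, and put $g=\langle\theta,\varphi\rangle$. This gives

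$$\Big|g(x)-\frac1n\sum_iw_ig(z_i)\Big|+\frac1n\sum_i|w_i|\beta(z_i)\le\frac{5\sqrt{\mathcal E}}n .$$

The choice $g\equiv1/2$ shows that $|W_n-w_n/n|\le10\sqrt{\mathcal E}/n$. The $W_i$ sum to one, so the constant in (2.2) causes no bias. Also $r(x)=0$ and $|g+r|\le2$. Consequently

$$\Gamma_n\le(25+11\sigma)\sqrt{\mathcal E}/n. \tag{A.5}$$

*Step 2. A pathwise bound.* We have $\langle\xi_i,u_i\rangle=\psi_i(x)-w_i^2$ and $\|u_i\|^2\le2+3w_i^2$. As $\|\Pi y\|\le\|y\|$,

$$\|\xi_{i+1}\|^2+\tfrac13w_i^2\le\|\xi_i\|^2+\tfrac23\psi_i(x)+\tfrac29 .$$

Summation gives $\mathcal E\le2n+3\sum_i|\psi_i(x)|$. If $\lambda_i$ is the last coordinate of $\xi_i$, then $\psi_i\in\lambda_i\mathcal F$ and $\lambda_i\le\sqrt{\mathcal E}$. By (A.1) with $\mu=n\pi$ and the Cauchy–Schwarz inequality,

$$\mathcal E\le2n+3n\omega_n\Big(\sqrt{\mathcal E}+\sigma^{-1}\Big(\sum_i\pi(\psi_i^2)\Big)^{1/2}\Big). \tag{A.6}$$

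*Step 3. Expectations.* We have $\|\psi_\xi-\psi_{\xi'}\|_\infty\le\sqrt2\|\xi-\xi'\|$ and $\|\xi_{i+1}-\xi_i\|\le\|u_i\|/3$. With the convention of Lemma A.2,

$$\sum_{i\in\mathbb Z}\|\psi_{i+1}-\psi_i\|_\infty^2\le\tfrac29\sum_{i=1}^n(2+3w_i^2)+\|\xi_n\|^2\le\mathcal E .$$

That lemma therefore gives $\mathbb E\sum_i\pi(\psi_i^2)\le C\,\mathbb E\mathcal E$. By (A.6), $\mathbb E\mathcal E\le2n+Cn\omega_n(\mathbb E\mathcal E)^{1/2}$. Since $\omega_n^2\ge\sigma^2/n$, it follows that $\mathbb E\mathcal E\le Cn^2\omega_n^2$. Now use (A.5). □

It remains to handle the random choice of $n$. Under Definition 1, $N$ need not have a deterministic order. It does have one conditionally on a short initial part of the path. The argument refines the renewal bounds of Chen (1999).

LEMMA A.4. *For each $T$ there are a $(\mathcal G_i)$-stopping time $S$ with $\mathbb P(S>i)\le Ce^{-ci}$ and a $\mathcal G_S$-measurable $U\ge0$ such that*

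$$\mathbb P(\Omega_n\mid\mathcal G_S)\le C\min(U/n,\ n/U)\quad\text{on }\{S\le n\}.$$

*If $X_0\in\mathcal D$, then also $\mathbb P(N\ge\mathbb EN/2)\ge c$.*

*Proof.* For $z\in\mathcal X$ define

$$G_t(z)=\sum_{k=0}^{t-1}P^k(z,\mathcal D),\qquad U_t=\sup_{\mathcal D}G_t,\qquad\Delta_t=U_t-G_t,$$

all equal to zero for $t\le0$. Stopping at the first visit to $\mathcal D$ shows that $\Delta_t\ge0$ on $\mathcal X$. Moreover $|P^kG_t-G_t|\le k$ and $\Delta_{t-k}\le\Delta_t+k$.

Choose $z'\in\mathcal D$ with $\Delta_t(z')\le1$. Then $\bar P\Delta_t(z')\le k_0+1$. With $C_0=2(k_0+1)/\rho$, Markov's inequality gives $\bar P(z',\{\Delta_t>C_0\})\le\rho/2$. By (iii),

$$\bar P\big(z,\mathcal D\cap\{\Delta_t\le C_0\}\big)\ge\rho/2\qquad(z\in\mathcal D). \tag{A.7}$$

Let $S$ be the first $i$ with $\Delta_{T-\tau_i}(Z_i)\le C_0+k_0$. By (A.7), $\mathbb P(S\le i+k_0\mid\mathcal G_i)\ge\rho/2$, which proves the tail bound.

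Put $U=U_{T-\tau_S}$ and $N'=(N-S+1)_+$, and condition on $\mathcal G_S$. Then $U-C_0-k_0\le\mathbb EN'\le U$. The Markov property at visit $S+k$ gives $\mathbb E(N'-k)_+\le U\,\mathbb P(N'>k)$. Since $N'\le k+(N'-k)_+$, we obtain

$$U\,\mathbb P(N'\le k)\le k+C_0+k_0,\qquad\mathbb P(N'\ge k)\le U/k .$$

On $\Omega_n\cap\{S\le n\}$ we have $2n\le N'\le6n$. This proves the first assertion.

For $z\in\mathcal D$, (A.7) gives $G_T(z)\ge\rho(U_T-C_0)/2-k_0$, while $G_T(z)\ge1$. Thus $U_T\le C\,\mathbb EN$ when $X_0\in\mathcal D$. As $\mathbb EN^2\le2U_T\,\mathbb EN$, the Paley–Zygmund inequality proves the second assertion. □

LEMMA A.5. *Let $A_n\ge0$, $n\in\{1,2,4,\dots\}$, satisfy $\mathbb E[A_n^2\mid\mathcal G_n]\le1$. For $0<q<2$,*

$$\mathbb E\sum_n\mathbb I(\Omega_n)A_n^q(1+\omega_nR_T)^q\le C.$$

*Proof.* Put $H_n=1+\sigma^{-2}\sum_{i\le6n}f_n^2(Z_i)$. By (A.1) and (A.3), $1+\omega_nR_T\le3\sqrt{H_n}$ on $\Omega_n$. It is thus enough to bound $\mathbb E\sum_n\mathbb I(\Omega_n)A_n^qH_n$.

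We have $H_n\le Cn$ and $\{S>n\}\in\mathcal G_n$. The terms with $S>n$ therefore contribute at most $C\sum_nn\,\mathbb P(S>n)\le C$.

Separating the first $S$ visits and applying Lemma A.1-(i) to the others gives $\mathbb E[H_n^k\mid\mathcal G_S]\le C_kS^k$ for every $k$. Let $\epsilon=(2-q)/4$. On $\{S\le n\}$, Hölder's inequality with exponents $2/q,1/\epsilon,1/\epsilon$ and Lemma A.4 give

$$\mathbb E[\mathbb I(\Omega_n)A_n^qH_n\mid\mathcal G_S]\le CS\min(U/n,n/U)^\epsilon .$$

The sum of the right side over dyadic $n$ is at most $CS$, and $\mathbb ES\le C$. □

### A.3. Proofs of the theorems

**A.3.1. Proof of Theorem 1.** Lemma A.3 gives

$$\mathbb E[\Gamma_n^2\mid\mathcal G_n]\le C\omega_n^2. \tag{A.8}$$

Write

$$\tilde m_n-m(x)=\Big(\sum_iW_i\,m(Z_{2n+i})-m(x)\Big)+\sum_iW_i\big(Y_{2n+i}-m(Z_{2n+i})\big).$$

By Definition 1-(ii), the norm of the first term is at most the supremum in $\Gamma_n$. Each $W_i$ is bounded and $\mathcal G_{2n+i}$-measurable, so the second term is a sum of orthogonal martingale differences. Therefore

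$$\mathbb E[\|\tilde m_n-m(x)\|^2\mid\mathcal G_n]\le2\,\mathbb E[\Gamma_n^2\mid\mathcal G_n]\le C\omega_n^2 .$$

Lemma A.5 with $A_n=c\|\tilde m_n-m(x)\|/\omega_n$ bounds the contribution of $\{N\ge3\}$ to (3.1). If $N\in\{1,2\}$, then $R_T\le\sqrt2/\sigma$, and $\mathbb E\|Y_1-m(x)\|^2\le C$. If $N=0$, then $R_T=0$. □

**A.3.2. Proof of Theorem 2.** The preceding proof applies to any bounded $\mathcal G_{2n+i}$-measurable weights satisfying (A.8). We construct such weights for $\Sigma=\Sigma(s,L)$. After a change of scale the cube is $[0,1]^d$, and we regard elements of $\Sigma$ as functions on it.

For an integer $b\ge2$, the cubes $Q$ of generation $j=j_Q$ are the half-open grid cubes of side $\ell_Q=b^{-j}$. Each has $b^d$ children.

*Step 1. Polynomials.* We use the following consequence of the main theorem of Wongkew (1993). For a nonzero polynomial of degree at most $p$ and $\epsilon\le\sqrt d$, the $\epsilon$-neighborhood of its zeros in $[0,1]^d$ has volume at most $C(p,d)\epsilon$.

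It follows that at most $C'(p,d)b^{d-1}$ children of a cube have a zero in their closure. Let $J=\lfloor C'(p,d)b^{d-1}\rfloor+1$ if $p\ge1$, and $J=1$ if $p=0$. The assumption on $s$ allows us to fix $b$ with

$$J\le b^d,\qquad J+3^d<b^{2s}.$$

Among any $J$ children, one has no zero in its closure. By scaling and compactness of the unit sphere of polynomials, there is a $c_1>0$ with the following property. For every cube $Q$, every set of $J$ children and every polynomial $F$ of degree at most $p$, one of these children $Q^*$ satisfies

$$\inf_{Q^*}|F|\ge c_1\sup_Q|F|. \tag{A.9}$$

*Step 2. A tree.* Let $\hat N(Q)$ be the number of points $Z_{n+1},\dots,Z_{2n}$ in $Q$. Let $j_n\ge1$ be minimal with $b^{2sj_n}\ge n$. Begin by splitting the root.

For each split cube of generation less than $j_n-1$, *select* the $J$ children with the largest counts, breaking ties in a fixed order. Split the selected children. Also split the children whose sup-norm distance to $x$ is less than their side; there are at most $3^d$ of these. The remaining children are *ordinary leaves*. The children of split cubes of generation $j_n-1$ are *terminal leaves*.

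The leaves partition $[0,1)^d$. At most $(J+3^d)^j$ cubes of generation $j$ are split, so

$$\sum_{Q\text{ in the tree}}(1+j_Q)^2\ell_Q^{2s}\le C. \tag{A.10}$$

Put $\mu=n\pi$. Apply Lemma A.1-(ii) to each cube of generation $j\le j_n$, at level $v+(d+1)j\log b$, and take a union bound. This gives a $\mathcal G_{2n}$-measurable $\hat v\ge0$, with $\mathbb E[\hat v\mid\mathcal G_n]\le C$, such that all these cubes satisfy

$$\hat N(Q)\le C(\mu(Q)+1+j_Q+\hat v),\qquad\mu(Q)\le C(\hat N(Q)+1+j_Q+\hat v).$$

If $Q'$ is an ordinary leaf and $Q^*$ is a selected child of the same parent $Q$, then $\hat N(Q')\le\hat N(Q^*)$. Hence

$$\mu(Q')\le C(\mu(Q^*)+1+j_Q+\hat v). \tag{A.11}$$

*Step 3. A class satisfying Assumption F.* Let $x_Q=x$ if $x\in Q$, and let $x_Q$ be the center of $Q$ otherwise. For $f\in\Sigma$, let $f_Q$ be its Taylor polynomial of degree $p$ at $x_Q$. Then $|f-f_Q|\le C_1\ell_Q^s$ on $Q$. Write $Q^-$ for the parent of $Q$, with $f_{Q^-}=f(x)$ when $Q$ is the root. Equivalence of norms on polynomials gives

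$$f_Q(z)-f_{Q^-}(z)=\sum_{|\alpha|\le p}a_{Q\alpha}(f)\Big(\frac{z-x_Q}{\ell_Q}\Big)^\alpha,\qquad|a_{Q\alpha}(f)|\le C\ell_Q^s .$$

For $Q$ in the tree, define

$$\varphi_{Q\alpha}(z)=\frac{c_2\,\mathbb I(z\in Q)}{1+j_Q}\Big(\frac{z-x_Q}{\ell_Q}\Big)^\alpha,\qquad\theta_{Q\alpha}(f)=\frac{1+j_Q}{c_2}\,a_{Q\alpha}(f).$$

A point lies in at most one cube of each generation, so $\|\varphi\|\le1$ for a small constant $c_2$. By (A.10), $\|\theta(f)\|\le C$. The map $\theta$ is linear and vanishes on constants. Hence $\Theta=\theta(\Sigma)$ is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem.

On a leaf $Q$, telescoping gives $f(x)+\langle\theta(f),\varphi\rangle=f_Q$. Put $\beta=C_1\ell_Q^s$ on each leaf $Q$, except that $\beta(x)=0$. The resulting class $\mathcal F_n$ satisfies Assumption F, with $B$ independent of $n$ and of the tree. It contains $\Sigma$. Moreover, for each $g\in\mathcal F_n$ there is an $f\in\Sigma$ with $|f-g|\le2\beta$ on $\mathcal D$.

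*Step 4. Comparison of the moduli.* We claim that

$$\omega(\mu;\mathcal F_n)\le C(1+\hat v)^{1/2}\,\omega(\mu;\Sigma). \tag{A.12}$$

Take $g\in\mathcal F_n$ with $\mu(g^2)\le\sigma^2$, and take $f$ as above, so that $f(x)=g(x)$. Call a split cube $Q$ of generation less than $j_n-1$ *flat* if

$$\sup_Q|f_Q|\le c_1^{-1}(3C_1+1)\ell_Q^s,$$

and *steep* otherwise. By (A.9), a steep $Q$ has a selected child $Q^*$ with $|g|\ge\ell_Q^s$ on $Q^*\cap\mathcal D$. The cubes containing a given point have geometrically decreasing sides. Therefore

$$\sum_{Q\text{ steep}}\ell_Q^{2s}\,\mathbb I(z\in Q^*)\le Cg^2(z)\qquad(z\in\mathcal D).$$

Let $E$ be the union of the ordinary leaves with a flat parent. The last display, (A.10) and (A.11) yield

$$\int_{\mathcal D\setminus E}\beta^2\,d\mu\le Cnb^{-2sj_n}+C\sum_{Q\text{ steep}}\ell_Q^{2s}\big(\mu(Q^*)+1+j_Q+\hat v\big)\le C(1+\hat v).$$

Thus $\int_{\mathcal D\setminus E}f^2\,d\mu\le C(1+\hat v)$. If $E$ is empty, put $\tilde f=f$.

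Otherwise let $h\le1$ be the sup-norm distance from $x$ to $E$. It equals the distance to some ordinary leaf with a flat parent $Q$. That leaf was not split, so $h\ge\ell_Q/b$. Flatness gives $|\partial^\alpha f(x_Q)|\le Ch^{s-|\alpha|}$ for $|\alpha|\le p$, and $\|x_Q-x\|\le Ch$. By Taylor's formula, $|\partial^\alpha f|\le Ch^{s-|\alpha|}$ at all points of the cube within distance $h$ of $x$. Leibniz's rule then shows that

$$\tilde f=f\,\chi\big((\cdot-x)/h\big)\in C\Sigma .$$

This function vanishes on $E$ and satisfies $|\tilde f|\le|f|$.

In both cases $\tilde f(x)=g(x)$ and $\mu(\tilde f^2)\le C(1+\hat v)$. Now (A.1) proves (A.12).

*Step 5. Conclusion.* Run (2.3) with $\mathcal F_n$. The tree is $\mathcal G_{2n}$-measurable and takes finitely many values, so Lemma A.3 applies conditionally. Since $\Sigma\subset\mathcal F_n$, the quantity $\Gamma_n$ computed over $\Sigma$ satisfies

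$$\mathbb E[\Gamma_n^2\mid\mathcal G_{2n}]\le C(1+\hat v)\,\omega(n\pi;\Sigma)^2 .$$

Taking expectations given $\mathcal G_n$ proves (A.8). □

**A.3.3. Proof of Theorem 3.** We compare two mixtures of chains. Matching mixtures on cells that are observed only once is a known device in functional estimation, see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Here the matching is produced by feedback. Throughout, $T$ is large.

*Step 1. The functions.* Let $\mathbf e$ be the first basis vector. Move the origin so that $x=3r_0\mathbf e$, where $4r_0\le\sigma$ and the closed ball of radius $4r_0$ about the origin lies in $\mathcal D$. Put

$$h=T^{-a},\qquad\delta=T^{a-1/2},\qquad\ell=\delta^{1/s},\qquad y_0=x-h\mathbf e .$$

For small $a\in(0,1/4)$ we have $\delta\ll\ell\ll h$. In the hyperplane through $y_0$ orthogonal to $\mathbf e$, choose $M\asymp(h/\ell)^{d-1}$ points $y_1,\dots,y_M$ within distance $h$ of $y_0$, such that $y_0,\dots,y_M$ are $2\ell$-separated. Since $d-1>2s$, we can fix $a$ so small that

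$$T\delta^4+T^2\delta^2/M\to0. \tag{A.13}$$

For $\epsilon\in\{-1,1\}^M$, let

$$f_\epsilon(z)=c_0\Big[\langle z-y_0,\mathbf e\rangle\,\chi\Big(\frac{z-x}{r_0}\Big)-2\delta\sum_{i=1}^M\epsilon_i\,\chi\Big(\frac{z-y_i}\ell\Big)\Big].$$

The small bumps have disjoint supports and $\delta=\ell^s$. So for a small fixed $c_0>0$, we have $f_\epsilon\in\Sigma(s,L)$ and $|f_\epsilon|\le(1-\rho)r_0$. With $y_{i\zeta}=y_i+\zeta\delta\mathbf e$ for $\zeta=\pm1$,

$$f_\epsilon(x)=c_0h,\quad f_\epsilon(y_0)=0,\quad f_\epsilon(y_i)=-2c_0\delta\epsilon_i,\quad f_\epsilon(y_{i\zeta})=c_0\delta(\zeta-2\epsilon_i).$$

*Step 2. The chains.* Choose distinct numbers $t_{i\zeta}\in(r_0,2r_0)$. To *aim at $y$ with drift $u$* means to move to $0$ with probability $\rho$, and to $\pm y$ with probabilities $(1-\rho)/2\pm u/(2\|y\|)$. The next state then has mean $uy/\|y\|$. For $j\in\{0,1\}$, define $\mathbb P_{j\epsilon}$ by $X_0=0$ and these rules:

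- From $0$, aim at $y_0$ with drift $0$.
- From $y_0$, draw $i$ uniformly in $\{1,\dots,M\}$ and aim at $y_i$ with drift $0$.
- From $y_i$, draw a sign $\zeta$ equal to $\epsilon_i$ with probability $3/4$. Aim at $t_{i\zeta}\mathbf e$ with drift $\frac43jc_0\delta(\zeta-2\epsilon_i)$.
- From $t_{i\zeta}\mathbf e$, aim at $y_{i\zeta}$ with drift $0$.
- From $y_{i\zeta}$, aim at $r_0\mathbf e$ with drift $jc_0\delta(\zeta-2\epsilon_i)$.
- From any other $z$, move to $\operatorname{sgn}(f_\epsilon(z))r_0\mathbf e$ with probability $j|f_\epsilon(z)|/r_0$, and otherwise to $0$.

Since $\zeta$ has mean $\epsilon_i/2$, the conditional mean is $m=jf_\epsilon\mathbf e$ everywhere. All moves end in the ball of radius $4r_0$, and $P(z,\{0\})\ge\rho$ for every $z$. Thus $\mathbb P_{j\epsilon}\in\mathcal P$. Let $\bar{\mathbb P}_j$ be the law of $(X_0,\dots,X_T)$ averaged over uniform $\epsilon$.

*Step 3. The mixtures are close.* Given $\epsilon$, the excursions from $0$ are i.i.d. and last between one and six steps. Draw the label $(i,\zeta)$ at the start of each excursion and reveal it, whether or not it is used. For a labeled excursion, the likelihood ratio of $j=1$ to $j=0$ given $\epsilon$ is

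$$\big(1+\alpha_1(\zeta-2\epsilon_i)\big)\big(1+\alpha_2(\zeta-2\epsilon_i)\big), \tag{A.14}$$

where $\alpha_1,\alpha_2$ are functions of the labeled excursion alone, bounded by $C\delta$.

Observe a Poisson number of labeled excursions, with mean $2T$. With probability tending to one they determine $X_0,\dots,X_T$. Group them by $i$, which loses no information because they are exchangeable. Under either mixture the groups are independent, with Poisson sizes of mean $\lambda=2T/M$.

For a group of size $k$, (A.14), subadditivity and convexity bound the squared Hellinger distance by $Ck\delta^2$. For $k=1$ there is a cancellation. Under $j=0$, the excursion is independent of $\epsilon_i$ given its label, and $\mathbb E[\zeta-2\epsilon_i\mid\zeta]=0$. The likelihood ratio of the mixtures is therefore $1+O(\delta^2)$, and the squared distance is at most $C\delta^4$.

A Poisson variable $k$ satisfies $\mathbb E[k\,\mathbb I(k\ge2)]\le\lambda^2$. The total squared distance is thus at most $CM(\lambda\delta^4+\lambda^2\delta^2)$, which tends to zero by (A.13). So the total variation distance between $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_1$ tends to zero.

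*Step 4. The random rate.* Under $j=0$, each excursion reaches some $y_{i\zeta}$ with probability $((1-\rho)/2)^4$. With probability tending to one, at least $cT$ such excursions end before time $T$. On this event, let $g\in\Sigma(s,L)$ satisfy $\mu_T(g^2)\le\sigma^2$. For one of these excursions,

$$|g(y_0)|+|g(y_i)|+|g(y_{i\zeta})|\le CT^{-1/2}.$$

By the mean value theorem, $|\partial_1g|\le CT^{-1/2}/\delta=Ch$ at some point within $3h$ of $x$. Put $s'=\min(s-1,1)$. Then $|\partial_1g|\le Ch^{s'}$ on the segment $[y_0,x]$, so $|g(x)|\le C(T^{-1/2}+h^{1+s'})\le Ch^{1+s'}$.

Fix $0<\gamma<as'$. We have shown that $R_Tc_0h\ge2T^\gamma$ with $\bar{\mathbb P}_0$-probability tending to one. The two values of $m(x)$ are $0$ and $c_0h\mathbf e$. On this event, every estimator therefore has normalized error at least $T^\gamma$ for one of them. By Step 3, the two mixture error probabilities sum to at least $1-o(1)$, uniformly over estimators. □

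**A.3.4. Proof of Theorem 4.** Note that $\mathbb P_0\in\mathcal P$, and define $\pi,\omega_n,f_n$ under $\mathbb P_0$. Let $u=\mathbb E_0N$. Let $n$ be the largest power of two with $6n\le u$, or $n=1$ if $u<6$. Then $u\le12n$.

If $u\ge6$, Lemma A.4 gives $\mathbb P_0(N\ge3n)\ge c$. Combining this with (A.4), (A.8) and Markov's inequality, we find constants $c_3,c_4>0$ such that

$$\mathbb P_0(R_T\,\omega_n\ge c_3)\ge c_4. \tag{A.15}$$

This also holds if $u<6$, because $N\ge1$ gives $\omega(\mu_T)\le C$, while $\omega_1\ge\sigma$.

Divide the visits into blocks of length $n$. The event $\{N>ln\}$ belongs to $\mathcal G_{ln+1}$. Hence Lemma A.1-(i) and (A.3) give

$$\mathbb E_0\,\mu_T(f_n^2)\le C\sum_{l\ge0}\mathbb P_0(N>ln)\le C(1+u/n)\le C.$$

Keep the initial law and the transitions from outside $\mathcal D$. For $z\in\mathcal D$, put

$$P_1(z,dy)=\big(1+\varepsilon f_n(z)\eta(z,y)\big)P_0(z,dy).$$

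For small $\varepsilon>0$, (3.2) shows that this is a Markov kernel with mean $m_1=m_0+\varepsilon f_na_0$ on $\mathcal D$. It lies between $(1-C\varepsilon)P_0$ and $(1+C\varepsilon)P_0$. The slack in $\sigma$ and $\rho$ and the convexity of $\mathcal F$ then give $\mathbb P_1\in\mathcal P$, for all $\varepsilon$ below a bound independent of $T$.

Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence of the observations is at most $\varepsilon^2\,\mathbb E_0\,\mu_T(f_n^2)\le C\varepsilon^2$. By Pinsker's inequality, we can fix $\varepsilon$ so that the total variation distance is at most $c_4/2$.

On the event in (A.15), $R_T\|m_1(x)-m_0(x)\|\ge c_3\varepsilon\|a_0\|/2$. Therefore every estimator satisfies

$$\sum_{j=0,1}\mathbb P_j\big(R_T\|\hat m-m_j(x)\|\ge c_3\varepsilon\|a_0\|/4\big)\ge c_4/2 .\qquad\square$$

## APPENDIX B: PROOFS OF PROPOSITIONS 1 AND 2

**B.1. Proof of Proposition 1.** The Gaussian measure $\nu=P(x,\cdot)$ has full support, so $\nu(\mathcal D)>0$. By the Cameron–Martin formula, $P(z,\cdot)$ has a density $p_z$ with respect to $\nu$. Under $\nu$, $\log p_z$ is normal with mean $-\|a(z)\|^2/2$ and variance $\|a(z)\|^2$. Hence some $\epsilon>0$ satisfies $\nu(p_z<\epsilon)\le\nu(\mathcal D)/4$ for all $z\in\mathcal D$. It follows that $\int_{\mathcal D}\min(p_z,p_{z'})\,d\nu\ge\epsilon\,\nu(\mathcal D)/2$. □

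**B.2. Proof of Proposition 2.** (i) On $\Omega_n$, monotonicity and (A.1) give $\omega(N\pi)\le\omega_n\le\sqrt6\,\omega(N\pi)$. Apply Lemma A.5 with $q=1$. The choice $A_n=1$ bounds the first term. By (A.4) and (A.8), the choice $A_n=c\Gamma_n/\omega_n$ bounds the second.

(ii) Proposition 1 gives (iii) for $(V_t)$ on $(-1,1)$, and the one-to-one transformation preserves it. The conditional variance is bounded on $\mathcal D$. We have

$$m(z)=G\big(\operatorname{sgn}(z)|z|^{1/\alpha}\big),\qquad G(y)=\mathbb E\big[\operatorname{sgn}(y+g_0)|y+g_0|^\alpha\big].$$

The Gaussian convolution $G$ is infinitely differentiable, and $\operatorname{sgn}(z)|z|^{1/\alpha}$ is Hölder of order $1/\alpha$ on $[-1,1]$. Hence $m\in\Sigma(s,L)$ for some $L$.

The walk is recurrent with a symmetric transition density. Its chain of visits to $(-1,1)$ therefore has a symmetric transition density too, and preserves the uniform law. Thus $\pi$ has density $|z|^{1/\alpha-1}/(2\alpha)$.

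Let $h=n^{-\alpha/(2\alpha s+1)}$. The function $ch^s\chi(z/h)$ shows that $\omega(n\pi)\ge ch^s$. Conversely, let $f\in\Sigma(s,L)$ satisfy $n\pi(f^2)\le\sigma^2$, and let $F$ be its Taylor polynomial of degree $p$ at zero. The law $\pi_h$ obtained by conditioning $\pi$ on $(-h,h)$ is a rescaled copy of $\pi$. Equivalence of norms on polynomials gives

$$|f(0)|\le C\pi_h(F^2)^{1/2}\le C\big(h^s+(nh^{1/\alpha})^{-1/2}\big)\le Ch^s .$$

So $\omega(n\pi)\asymp n^{-\alpha s/(2\alpha s+1)}$. By Proposition 2 of Guerre (2004), $N/\sqrt T$ converges in law to $2|\mathcal N(0,1)|$. Part (i) completes the proof. □
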